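# Critical Universality between Local and Global Observables in Random Matrix Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haar-random matrix product states of large bond dimension $D$ give Gaussian outputs for local observables and for traceless Pauli strings. We ask what lies between these cases, and study products $O^{\otimes n}$ whose factor has an arbitrary trace. The two Gaussian regimes are separated by the critical surface $|\mathrm{tr}\,O|^2=\mathrm{tr}\,O^\dagger O$, whose critical window we solve for factors of rank at least two. For Hermitian factors, Gaussianity fails in this window as soon as $n$ is of order $D$, and the limit is an explicit functional of white noise. On an infinite ring, the decay rate of the output acquires a $1/D$ term given by a quartic Landau integral. For qubits, half of the Lee–Yang zeros of the counting statistics condense on a great circle, and we obtain their exact density profile.

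---

Gaussian limits make large random learning models tractable, because they reduce the output statistics to a covariance [1,2]. Wang, Liu and Yu [3] recently proved such limits for Haar-random matrix product states (MPS) [4,5] with $n$ sites, physical dimension $d$ and bond dimension $D$. They treat single-site observables and, for $D\gg n$, Pauli strings that are traceless on every site. These are the two ends of one family. For a Pauli operator $Q$, the product $(I+tQ)^{\otimes n}$ generates the local observables at small $t$, and it approaches the global string, after rescaling, at large $t$. Does the Gaussian description survive the passage from one end to the other?

Earlier work covers special observables. Averaged Pauli moments of random MPS were computed in Ref. [6]. For rank-one projectors, moment calculations give non-Haar overlap laws at $n\sim D$ [7], with analogues in random circuits [8]. A competition between the mean and the fluctuations of a partition function is familiar from polymers and random energy models with complex weights [9,10], and from the sign problem of random tensor networks [11]. That picture predicts where a transition should occur. It does not give the law of the output, or its typical size, at the transition. To our knowledge, neither has been determined.

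Here we determine both (Table I). We prove three theorems: (1) a non-Gaussian limit law at $n\sim D$ in the critical window; (2) a formula for the typical decay rate, accurate to $o(1/D)$ uniformly across the transition; (3) the macroscopic and microscopic distribution of Lee–Yang zeros. The scaling functions depend on $O$ only through one detuning parameter and a symmetry index.

**Table I.** The three regimes, in the notation of Eq. (1).

| Regime | Gaussian at $n\sim D$? (Hermitian $O$) | Decay rate, up to $o(1/D)$ |
|---|---|---|
| Local-like, $\mu>1$ | Yes | $\ln(\lambda\mu)$ |
| Critical, $\mu=e^{\epsilon\kappa}$ | No | $\ln\lambda+\epsilon\,\Phi_\beta(\kappa)$ |
| Global-like, $\mu<1$ | Yes | $\ln\lambda$ |

*The framework—* We use the ensemble of Ref. [3],
$$|\psi\rangle=\sum_{j_1,\dots,j_n}\mathrm{tr}\big[A^{(1)}_{j_1}\cdots A^{(n)}_{j_n}\big]\,|j_1\dots j_n\rangle ,$$
where the $V_s=\sum_j|j\rangle\otimes A_j^{(s)}$ are independent Haar isometries from $\mathbb C^D$ to $\mathbb C^d\otimes\mathbb C^D$. The dimension $d\ge2$ is fixed. For a $d\times d$ matrix $O$, the output is
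$$C_n(O)=\langle\psi|O^{\otimes n}|\psi\rangle/\langle\psi|\psi\rangle .$$
With $\|\cdot\|_p$ denoting Schatten norms, set
$$\lambda=\frac{\|O\|_2}{d},\qquad \mu=\frac{|\mathrm{tr}\,O|}{\|O\|_2},\qquad \epsilon=\frac{d-1}{dD},\qquad \kappa=\frac{\ln\mu}{\epsilon}. \tag{1}$$
We assume that $O$ has rank at least two and is not a multiple of $I$. Such matrices form two classes $\mathcal A_\beta$. The class $\mathcal A_1$ contains the scalar multiples of Hermitian matrices, and $\mathcal A_2$ contains the rest.

*Critical breakdown of Gaussianity—* Let $W$ be Gaussian white noise on $\{(s,t):0<s<t\}$. For $0\le a\le b$, define a sum over families of disjoint intervals,
$$\mathcal Z(a,b)=e^{\kappa(b-a)}\sum_{m\ge0}\ \int_{a<s_1<t_1<\dots<s_m<t_m<b}\ \prod_{i=1}^m e^{-\kappa(t_i-s_i)}\,W(ds_i\,dt_i), \tag{2}$$
where the term $m=0$ of the sum is 1. Let $g$ be an independent standard Gaussian.

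**Theorem 1.** *Let $O$ be Hermitian with $\mathrm{tr}\,O\ge0$. Let $D,n\to\infty$ with $\epsilon n\to\ell\in[0,\infty)$.*

*(1) Suppose that $O=O_D$ stays in a compact subset of $\mathcal A_1$, and that $\kappa$ has a finite limit, again denoted $\kappa$. Then, in distribution,*
$$\lambda^{-n}C_n(O)\ \longrightarrow\ \mathcal Z(0,\ell)+g\,\Big(1+\iint_{0<a<b<\ell}\mathcal Z(a,b)^2\,da\,db\Big)^{1/2}. \tag{3}$$
*The limit is Gaussian if $\ell=0$. Its third cumulant is strictly positive if $\ell>0$.*

*(2) Suppose that $O\in\mathcal A_1$ is fixed and $\ell>0$. If $\mu<1$, then $\lambda^{-n}C_n(O)\to\mathcal N(0,1)$. If $\mu>1$, then*
$$\sqrt{dD}\,\big[(\lambda\mu)^{-n}C_n(O)-1\big]\ \longrightarrow\ \mathcal N\Big(0,\ \ell\,\frac{d-\mu^2}{\mu^2-1}\Big).$$

For $O=I+tQ$ one has $\mu^2=d/(1+t^2)$. At small $t$, part (2) gives a variance $t^2/(dD^2)$ per site, which matches the local result of Ref. [3]. At large $t$ it gives their global variance $d^{-n}$. The two Gaussian regimes meet at $t^2=d-1$.

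The mechanism is a resonance. The transfer map multiplies the identity component of a bond matrix by $\lambda\mu$, and the norm of its traceless component by $\lambda$. At $\mu=1$, an excursion from the identity into the traceless sector and back has a random amplitude of order $1/D$, whatever its length. There are about $n^2$ choices of endpoints, so excursions matter at $n\sim D$. Equation (2) sums them, much like the chaos expansions of weakly disordered systems [12].

*Universal decay rate—* We next take $n\to\infty$ first. Define
$$\Phi_\beta(\kappa)=\frac12\,\frac{\int_{\mathbb R^\beta}|u|^2\,e^{\beta(\kappa|u|^2-|u|^4/4)}\,du}{\int_{\mathbb R^\beta}e^{\beta(\kappa|u|^2-|u|^4/4)}\,du},\qquad \Phi_\beta(-\infty)=0. \tag{4}$$

**Theorem 2.** *For each $D$ and $O\in\mathcal A_\beta$, the rate $n^{-1}\ln|C_n(O)|$ converges in probability to a constant $f_D(O)$. As $D\to\infty$, uniformly on compact subsets of $\mathcal A_\beta$,*
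$$f_D(O)=\ln\lambda+\epsilon\,\Phi_\beta(\kappa)+o(1/D). \tag{5}$$

Since $\Phi_\beta(\kappa)-\max(\kappa,0)\to0$ as $|\kappa|\to\infty$, Eq. (5) contains all three rates in Table I. At criticality,
$$\Phi_1(0)=\frac{\Gamma(3/4)}{\Gamma(1/4)}\approx0.338,\qquad \Phi_2(0)=\frac1{\sqrt{2\pi}}\approx0.399 .$$
The second moment of the output would give $1/2$ in both classes. The typical and mean-square rates therefore differ at order $1/D$.

*Lee–Yang zeros—* For $d=2$, the polynomial $G_n(z)=C_n(\mathrm{diag}(1,z))$ generates the distribution of the number of ones in a measurement of $|\psi\rangle$. On the Riemann sphere, use the height and azimuth
$$h=\frac{2\,\mathrm{Re}\,z}{1+|z|^2}\in[-1,1],\qquad \phi=\arg\frac{1+z}{1-z}.$$
The equator $h=0$ is the imaginary axis.

**Theorem 3.** *As $n\to\infty$, the empirical measure of the zeros of $G_n$ converges weakly, in probability, to a deterministic measure $\Lambda_D$. As $D\to\infty$:*

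*(1) $\Lambda_D$ converges weakly to $\frac1{4\pi}\big[\mathbf 1_{h<0}\,dh+\delta_0(dh)\big]\,d\phi$.*

*(2) In the coordinates $(y,\phi)=(Dh,\phi)$, it converges vaguely to $\frac1{4\pi}\Phi_2''(y)\,dy\,d\phi$, where*
$$\Phi_2(y)=y+\frac{e^{-2y^2}}{\sqrt{2\pi}\;\mathrm{erfc}(-\sqrt2\,y)} .$$

Half of the zeros thus fill one hemisphere uniformly. The other half lie at distance of order $1/D$ from its boundary.

*Proof of Theorems 1–3—* Complete proofs are in the Supplemental Material. We follow the bond matrix $X$ under the map $X\mapsto V^\dagger(O\otimes X)V$. The rank assumption forces its singular values to spread out, so the random part of the change in $\|X\|_2$ is negligible. The ratio $u=\mathrm{tr}\,X/\|X\|_2$ then obeys, on the time scale $1/\epsilon$,
$$du=\big(\kappa-\tfrac12|u|^2\big)u\,ds+dB .$$
The noise is real for $\beta=1$ and isotropic complex for $\beta=2$. The stationary law is the weight in Eq. (4), and $\ln\|X\|_2$ grows at rate $|u|^2/2$. This gives Theorem 2, and its Laplacian gives Theorem 3. For Theorem 1, we show that the last tensor closes the ring with a conditionally Gaussian term, and we follow the variance of that term with finitely many random probes.

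The reduction of a degenerate Lyapunov problem to a diffusion goes back to work such as Ref. [13]. Gram-matrix diffusions [14] and Gaussian trace probes [15] are also borrowed tools.

*Critical observables—* For $d=4$, the controlled-$Z$ and swap gates are exactly critical, with
$$f_D=-\ln2+\frac{3\,\Gamma(3/4)}{4\,\Gamma(1/4)\,D}+o(1/D).$$
Their tensor powers have eigenvalues $\pm1$, so their spectra are as delocalized as those of Pauli strings. Yet Theorem 1 shows that for them the condition $D\gg n$ of Ref. [3] cannot be weakened to $D\gtrsim n$. For qubits, the phase gate $\mathrm{diag}(1,i)$ is critical with $\beta=2$.

The rank assumption is needed. A rank-one projector has $\mu=1$, but its output is governed by a product of truncated unitary matrices. The known exponent of such a product [16] gives $f_D=-\ln d-\epsilon/2+\mathcal O(D^{-2})$, a correction of the opposite sign. Every critical Hermitian $2\times2$ matrix has rank one, so Theorem 1(1) concerns $d\ge3$.

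*Discussion—* We have not treated the crossover to rank one, where the singular values of $X$ no longer spread out. Site-dependent factors, growing $d$ and the optimal error in Eq. (5) also remain open.

In summary, the local and global Gaussian limits of a random MPS belong to different phases. A single diffusion describes the boundary between them and fixes the critical decay rate and the profile of the zeros. Its multivariate version gives the non-Gaussian output law.

---

# Supplemental Material

## SI. Preliminaries and Proof Strategy

### A. Transfer maps

Multiplying $O$ by a scalar, we may assume that $\|O\|_2=d$, that $\mathrm{tr}\,O=d\mu$, and that $O$ is Hermitian if $\beta=1$. Then $\lambda=1$. Put
$$N=dD,\qquad \alpha=\frac{d-1}{N^2-1},\qquad \eta=\frac{\|O\|_4^2}{d^2},\qquad \nu=\frac{\mathrm{tr}\,O^2}{d^2},$$
so that $\alpha N=\epsilon+\mathcal O(D^{-3})$.

On a compact subset of $\mathcal A_\beta$ we have $\mu^2\le d-c$ and $\eta\le1-c$. If $\beta=2$, we also have $|\nu|\le1-c$. The positive constants $c,K$, and those implied by $\lesssim$, may depend on this compact set and on other fixed data, but not on $D$. Asymptotic estimates assume that $D$ is large.

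Let $\mathcal T_s(X)=V_s^\dagger(O\otimes X)V_s$ and $M_t=\mathcal T_t\cdots\mathcal T_1$. With $\mathrm{Tr}$ denoting the trace of a linear map on matrices,
$$Z_n:=\langle\psi|O^{\otimes n}|\psi\rangle=\mathrm{Tr}\,M_n .$$
Let $|\Omega\rangle=\sum_a|aa\rangle$. The Choi matrix $\hat M=(M\otimes\mathrm{id})(|\Omega\rangle\langle\Omega|)$ of a map $M$ satisfies $\|\hat M\|_2=\|M\|_2$, and
$$\mathrm{Tr}(\mathcal TM)=\langle V|O\otimes\hat M|V\rangle,\qquad |V\rangle=(V\otimes I)|\Omega\rangle . \tag{S1}$$

### B. Cited tools

**(a) Weingarten calculus [17].** Let $P_\pi$ permute tensor factors, and let $|\pi|=k-\#\pi$, where $\#\pi$ is the number of cycles. Then
$$\mathbb E\,(|V\rangle\langle V|)^{\otimes k}=\sum_{\pi,\tau\in S_k}\mathrm{Wg}(\pi\tau^{-1})\,P_\pi\otimes P_\tau .$$
Moreover, $\mathrm{Wg}(\pi)=\mathcal O(N^{-k-|\pi|})$ and $\mathrm{Wg}(e)=N^{-k}(1+\mathcal O(N^{-2}))$.

**(b) Concentration [18].** Say that $F$ has *scale* $\sigma$ if $\mathbb P(|F-\mathbb EF|>t\sigma)\le Ke^{-ct^2}$ for all $t>0$. A function of $V$ that is $L$-Lipschitz for $\|\cdot\|_2$ has scale $L/\sqrt N$.

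**(c) Network Cauchy–Schwarz inequality ([19]; [5, Lemma 5]).** Consider a closed tensor network in which no tensor is contracted with itself. Its modulus is at most the product of the 2-norms of its tensors.

**(d) Normalization [5, Lemma 1].** One has $\mathbb P(|\langle\psi|\psi\rangle-1|>t)\le t^{-2}d^{-n}$.

By (d), it suffices to prove Theorems 1 and 2 for $Z_n$. Section SII controls one application of $\mathcal T$. Sections SIII–SV then prove the three theorems in order.

## SII. Exact Moments and Estimates for One Site

A prime denotes one step, so $X'=\mathcal T(X)$.

**Lemma 1.** *For $B\in\mathbb C^{N\times N}$, let $\tilde B=V^\dagger BV$. Then $\mathbb E\tilde B=(\mathrm{tr}B/N)\,I$, and*
$$\begin{aligned}d^2\,\mathbb E\,[\mathrm{tr}\tilde B_1\,\mathrm{tr}\tilde B_2]&=(1-\alpha)\,\mathrm{tr}B_1\,\mathrm{tr}B_2+\alpha N\,\mathrm{tr}(B_1B_2),\\ d^2\,\mathbb E\,\mathrm{tr}(\tilde B_1\tilde B_2)&=(1-\alpha)\,\mathrm{tr}(B_1B_2)+\alpha N\,\mathrm{tr}B_1\,\mathrm{tr}B_2 .\end{aligned}$$
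*In particular, $x=\mathrm{tr}X$ and $q=\|X\|_2^2$ satisfy $\mathbb Ex'=\mu x$ and*
$$\mathbb E\begin{pmatrix}|x'|^2\\ q'\end{pmatrix}=\begin{pmatrix}(1-\alpha)\mu^2&\alpha N\\ \alpha N\mu^2&1-\alpha\end{pmatrix}\begin{pmatrix}|x|^2\\ q\end{pmatrix}. \tag{S2}$$

*Proof.* The mean follows from unitary invariance. Invariance also makes $\mathbb E(VV^\dagger)^{\otimes2}$ a combination of $I$ and $P_{(12)}$. Its traces against these two operators are $D^2$ and $D$. It therefore equals $d^{-2}[(1-\alpha)I+\alpha NP_{(12)}]$. ∎

**Lemma 2.** *One has $\|X'\|_2\le d\|X\|_2$. The variables $\mathrm{tr}X'$, $\|X'\|_2$ and $\mathrm{tr}(X'Y')$ have respective scales*
$$\frac{\|X\|_2}{\sqrt D},\qquad\frac{\|X\|_4}{\sqrt D},\qquad\frac{\|X\|_4\|Y\|_2+\|X\|_2\|Y\|_4}{\sqrt D}.$$

*Proof.* We have $\|\tilde B\|_2\le\|B\|_2$. The map $V\mapsto\tilde B$ is $2\|B\|_\infty$-Lipschitz, and $V\mapsto\mathrm{tr}\tilde B$ is $2\|B\|_2$-Lipschitz. Apply (b) with $B=O\otimes X$, using $\|X\|_\infty\le\|X\|_4$. ∎

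The next estimate is a contraction because $O$ has rank at least two.

**Lemma 3 (flattening).** *Let $X$ act on $\mathbb C^D\otimes\mathbb C^m$ for any $m$, and let $X'=(\mathcal T\otimes\mathrm{id})X$. Then, with $K$ independent of $m$,*
$$\mathbb E\|X'\|_4^2\le\eta\|X\|_4^2+KD^{-1/4}\|X\|_2^2 .$$

*Proof.* Let $\gamma=(1234)$. By (a), $\mathbb E\|X'\|_4^4=\sum_{\pi\in S_4}w_\pi o_\pi m_\pi$, where
$$w_\pi=\sum_\tau\mathrm{Wg}(\pi\tau^{-1})D^{\#(\tau\gamma^{-1})},\qquad o_\pi=\mathrm{tr}\big[(O^\dagger\otimes O)^{\otimes2}P_\pi\big],$$
$$m_\pi=\mathrm{tr}\big[(X^\dagger\otimes X)^{\otimes2}(P_\pi\otimes P_\gamma)\big].$$
The triangle inequality for $|\cdot|$ gives $w_\pi=\mathcal O(D^{-|\pi\gamma^{-1}|})$. Also $w_\gamma=d^{-4}+\mathcal O(D^{-2})$, so the term $\pi=\gamma$ is $(\eta^2+\mathcal O(D^{-2}))\|X\|_4^4$.

Suppose that $\pi\ne\gamma$ has $f$ fixed points. Each fixed point replaces one tensor by its partial trace over $\mathbb C^D$, whose 2-norm is at most $\sqrt D\|X\|_2$. No self-contraction remains, so (c) gives $|m_\pi|\le D^{f/2}\|X\|_2^4$. For each possible value $f=0,1,2,4$,
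$$|\pi\gamma^{-1}|\ge\max(1,\#\pi-1)\ge(f+1)/2 .$$
Hence $\mathbb E\|X'\|_4^4\le\eta^2\|X\|_4^4+KD^{-1/2}\|X\|_2^4$. Take square roots and apply Jensen's inequality. ∎

## SIII. Gaussian and Non-Gaussian Regimes at $n=\mathcal O(D)$

We prove Theorem 1. Until part E, assume $\mu\le1+K/D$. Define
$$x_t=\mathrm{tr}\,M_t(I/D),\qquad S_t=\|M_t\|_2^2/D^2,\qquad E_0=I/\sqrt D .$$
For $t=\mathcal O(D)$, iterating (S2) gives
$$\mathbb E\big[|\mathrm{tr}M_tX|^2+\|M_tX\|_2^2\big]\lesssim|\mathrm{tr}X|^2+\|X\|_2^2 . \tag{S3}$$
Let $Y$ be an independent isotropic Gaussian Hermitian matrix with $\mathbb E\|Y\|_2^2=1$. Then $\mathbb E(\mathrm{tr}Y)^2=1/D$. Given $M_t$, the variable $\|M_tY\|_2^2$ has mean $S_t$ and variance at most $2S_t^2$. Applying (S3) to $Y$ and to $E_0$ yields
$$\mathbb ES_t\lesssim1,\qquad \mathbb E\|M_tE_0\|_2^2\lesssim D,\qquad \mathbb E\|M_t^\dagger E_0\|_2^2=D\,\mathbb E(\mathrm{tr}M_tY)^2\lesssim D . \tag{S4}$$

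### A. Closing the ring

For any fixed Hermiticity-preserving map $M$,
$$\mathbb E\,\mathrm{Tr}(\mathcal TM)=\mu\,\mathrm{tr}M(I/D),\qquad \mathrm{Var}\,\mathrm{Tr}(\mathcal TM)\lesssim\|M\|_2^2/D^2 . \tag{S5}$$
The mean follows from Lemma 1. For the variance, apply (a) with $k=2$ to (S1):

- The term $\pi=\tau=e$ differs from the squared mean by $\mathcal O(D^{-4})(\mathrm{tr}\hat M)^2$, and $(\mathrm{tr}\hat M)^2\le D^2\|M\|_2^2$.
- Each term with $\pi\ne\tau$ is $\mathcal O(D^{-3})$ times the squared 2-norm of a partial trace of $\hat M$, which is at most $D\|M\|_2^2$.
- The remaining term is $\mathcal O(D^{-2})\|M\|_2^2$.

**Lemma 4.** *If $(x_{n-1},S_{n-1})\to(x,S)$ in distribution, then $Z_n\to(\lim\mu)\,x+g\sqrt S$, with $g$ independent of $(x,S)$.*

*Proof.* Let $M=M_{n-1}$. Let $\Pi$ be the projection onto traceless matrices, and put $M_\perp=\Pi M\Pi$. By (S4), $\mathbb E\|M-M_\perp\|_2^2\lesssim D$. Equation (S5) then gives
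$$Z_n=\mu x_{n-1}+\mathrm{Tr}(\mathcal T_nM_\perp)+\mathcal O_{L^2}(D^{-1/2}).$$

The matrix $\hat M_\perp=(\Pi\otimes\Pi)\hat M$ has vanishing partial traces. Since $\mathrm{id}-\Pi$ is an average of unitary conjugations, $\|\hat M_\perp\|_4\le4\|\hat M\|_4$. Iterating Lemma 3 from $\|\hat M_0\|_4=D$ and using (S4), we obtain
$$D^{-2}\,\mathbb E\|\hat M\|_4^2\lesssim\eta^{n-1}+D^{-1/4}\to0 .$$
Thus $H=O\otimes\hat M_\perp/N$ satisfies $\|H\|_\infty\to0$ and $\mathrm{tr}H^2-S_{n-1}\to0$ in probability.

Given $M$, the $k$th moment of $\mathrm{Tr}(\mathcal T_nM_\perp)$ is
$$\sum_{\pi,\tau\in S_k}\mathrm{Wg}(\pi\tau^{-1})\,\mathrm{tr}(O^{\otimes k}P_\pi)\,\mathrm{tr}\big[\hat M_\perp^{\otimes k}(P_\pi\otimes P_\tau)\big].$$
The last trace vanishes if $\pi$ or $\tau$ has a fixed point. Otherwise (c) bounds it by $D^kS_{n-1}^{k/2}$. The terms with $\pi\neq\tau$ therefore contribute $\mathcal O(S_{n-1}^{k/2}/D)$.

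Up to a factor $1+o(1)$, a term with $\pi=\tau$ is the product of $\mathrm{tr}H^j$ over the cycle lengths $j$ of $\pi$. Since $|\mathrm{tr}H^j|\le\|H\|_\infty^{j-2}\,\mathrm{tr}H^2$, only pairings survive.

Every conditional moment thus differs from that of $\mathcal N(0,S_{n-1})$ by $o(1)$ in probability. Because $S_{n-1}$ is tight, Taylor expansion gives the same statement for the conditional characteristic function. The lemma follows. ∎

### B. Diffusion limit

Assume that $\kappa$ converges to a finite limit. Fix $k$. Let $X^0=I/D$, and let $X^1,\dots,X^k$ be independent copies of $Y$. Put
$$\xi_i(t)=\mathrm{tr}M_tX^i,\qquad R_{ij}(t)=\mathrm{tr}\big[(M_tX^i)(M_tX^j)\big].$$
The initial values converge to $(1,0,\dots,0)$ and $R_0=\mathrm{diag}(0,1,\dots,1)$.

Condition on the past, and suppose that $(\xi,R)$ lies in a fixed bounded set. By Lemma 1, the increments satisfy, up to errors $\mathcal O(D^{-2})$,
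$$\mathbb E\Delta\xi=\epsilon\kappa\xi,\qquad \mathrm{Cov}(\Delta\xi)=\epsilon R,\qquad \mathbb E\Delta R=\epsilon\,\xi\xi^T .$$
Lemma 2 gives
$$\mathbb E|\Delta\xi|^4+\mathbb E\|\Delta R\|_2^4\lesssim D^{-2},\qquad \mathrm{Var}(\Delta R_{ij})\lesssim D^{-1}\sum_l\|M_tX^l\|_4^2 .$$
By Lemma 3 and (S3), $\mathbb E\|M_tX^l\|_4^2\lesssim\eta^t+D^{-1/4}$. The conditional variances of $\Delta R$, summed over $\mathcal O(D)$ steps, therefore tend to zero in $L^1$.

So the stopped drifts and covariances converge, and the largest jump vanishes in $L^2$. By the diffusion approximation theorem [20, Theorem 7.4.1], $(\xi,R)(\lfloor s/\epsilon\rfloor)$ converges to the solution of
$$d\xi=\kappa\xi\,ds+R^{1/2}dB,\qquad R(s)=R_0+\int_0^s\xi\xi^T, \tag{S6}$$
provided that this solution is unique in law and does not explode.

To check this, write $R(s)=\Sigma\Sigma^*$, where $\Sigma(v,w)=R_0^{1/2}v+\int_0^s\xi w$ acts on $\mathbb R^{k+1}\oplus L^2[0,s]$. The inequality $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$ of Ref. [21] gives, for any two paths,
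$$\|R(s)^{1/2}-\tilde R(s)^{1/2}\|_2^2\le2\int_0^s|\xi-\tilde\xi|^2 .$$
The coefficients of (S6) are thus globally Lipschitz functionals of the path, for every $R_0\ge0$. Both properties follow.

### C. Identification of the limit

The $m$th term of (2) has squared $L^2$ norm at most $e^{2|\kappa|\ell}\ell^{2m}/(2m)!$. By hypercontractivity [22], its $L^p$ norm is at most $(p-1)^{m/2}$ times its $L^2$ norm. The series therefore converges in every $L^p$ with $p<\infty$.

Take Brownian motions $B_1,\dots,B_k$, independent of each other and of $W$. Set
$$\xi_0(b)=\mathcal Z(0,b),\qquad \xi_i(b)=\int_0^b\mathcal Z(a,b)\,dB_i(a).$$
Isolating the last interval in (2) gives
$$d\xi_i(b)=\kappa\,\xi_i(b)\,db+\mathbf 1_{i\ge1}\,dB_i(b)+\int_{s<b}\xi_i(s)\,W(ds\,db).$$
The martingale part has covariation $(R_0+\int_0^b\xi\xi^T)\,db$, so this process solves (S6). Given $W$, the variables $R_{ii}(\ell)$ with $i\ge1$ are i.i.d. with mean
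$$\mathcal S=1+\iint_{0<a<b<\ell}\mathcal Z(a,b)^2\,da\,db .$$
Their average tends to $\mathcal S$ as $k\to\infty$. At finite $D$, we have the uniform bound
$$\mathbb E\Big|\frac1k\sum_{i=1}^kR_{ii}(t)-S_t\Big|\le\sqrt{2/k}\;\mathbb ES_t\lesssim k^{-1/2}. \tag{S7}$$
Let $D\to\infty$ and then $k\to\infty$. We obtain $(x_{n-1},S_{n-1})\to(\mathcal Z(0,\ell),\mathcal S)$, and Lemma 4 proves (3).

### D. Third cumulant

Write $\mathcal Z(0,\ell)-e^{\kappa\ell}=\sum_{m\ge1}I_m=:\bar{\mathcal Z}$, following (2). The third cumulant of (3) is
$$\mathbb E\bar{\mathcal Z}^3+3\,\mathbb E[\bar{\mathcal Z}\mathcal S].$$
All kernels in (2) are nonnegative. By Wick's formula, every product of these multiple integrals has nonnegative mean. The cumulant is therefore at least $3\,\mathbb E[I_1^2I_2]$, which is positive for $\ell>0$. For $\ell=0$, the limit is $1+g$. This proves part (1).

### E. Fixed noncritical factors

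Let $\mu<1$. Equations (S2) and (S3) give $\mathbb E\xi_i(t)^2\lesssim\mu^{2t}+1/D$. Hence $x_{n-1}\to0$, and the accumulated drift of $R$ vanishes. Its accumulated variance vanishes as in part B. So $R(n-1)\to R_0$, and (S7) gives $S_{n-1}\to1$. Lemma 4 gives the claim.

Let $\mu>1$. For $t=\mathcal O(D)$ and an initial matrix $X$, put $\tilde x_t=\mu^{-t}\mathrm{tr}M_tX$ and $\tilde q_t=\mu^{-2t}\|M_tX\|_2^2$. Summing the geometric series in (S2) gives
$$\mathbb E\tilde x_t^2\lesssim\tilde x_0^2+\tilde q_0/D,\qquad \mathbb E\tilde q_t\lesssim\mu^{-2t}\tilde q_0+(\tilde x_0^2+\tilde q_0/D)/D .$$
Taking $X=Y$ and using (S5) shows that $\mu^{-n}Z_n=\mu^{1-n}x_{n-1}+\mathcal O_{L^2}(1/D)$.

Now take $X=I/D$. The martingale $\tilde x_t$ has conditional variances $\alpha(N\mu^{-2}\tilde q_t-\tilde x_t^2)$, so $\mathbb E(\tilde x_t-1)^2\lesssim1/D$. Lemmas 1 and 2 give
$$N\tilde q_{t+1}=\mu^{-2}N\tilde q_t+(d-1)+\mathcal O_{L^1}(D^{-1/2}).$$
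Thus $N\mu^{-2}\tilde q_t$ is within $\mathcal O(\mu^{-2t}+D^{-1/2})$ of $(d-1)/(\mu^2-1)$ in $L^1$. The summed conditional variances of $\sqrt N\,\tilde x_t$ therefore tend to $\ell(d-\mu^2)/(\mu^2-1)$.

The increments of $\sqrt N\,\tilde x_t$ have conditional scale $\sqrt{\tilde q_t}$. Splitting according to whether $N\tilde q_t$ exceeds twice its limit gives Lindeberg's condition. The martingale central limit theorem completes the proof of Theorem 1. ∎

## SIV. The Decay Rate at Large Bond Dimension

We prove Theorem 2.

### A. The normalized chain

For $X\ne0$, define
$$u=\frac{\mathrm{tr}X}{\|X\|_2},\qquad \chi=\frac{\mathrm{tr}X^2}{\|X\|_2^2},\qquad \varphi=\frac{\|X\|_4^2}{\|X\|_2^2},\qquad \sigma=\sqrt{\varphi/D}.$$
Then $|u|^2\le D$, $|\chi|\le1$, $\varphi\le 1$ and $D^{-3/4}\le\sigma\le D^{-1/2}$. One step reads
$$u'=\frac{\mu u+\zeta}{r},\qquad r=\frac{\|X'\|_2}{\|X\|_2}\le d,\qquad \zeta=\frac{\mathrm{tr}X'-\mu\,\mathrm{tr}X}{\|X\|_2}.$$
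One-step expectations below are conditional on $X$. Lemma 1 gives $\mathbb E\zeta=0$ and
$$\mathbb E|\zeta|^2=\alpha(N-\mu^2|u|^2),\qquad \mathbb E\zeta^2=\alpha(N\nu\chi-\mu^2u^2),$$
$$\rho^2:=\mathbb Er^2=1-\alpha+\alpha N\mu^2|u|^2 . \tag{S8}$$
By Lemma 2, $\zeta$ has scale $D^{-1/2}$ and $r$ has scale $\sigma$. Consequently,
$$|\mathbb Er-\rho|\lesssim\sigma^2,\qquad \mathbb P(r<\tfrac12)\lesssim e^{-cD},\qquad \mathbb E(1-r^2)_+\lesssim D^{-1/2}. \tag{S9}$$

**Lemma 5.** *For every $D$, $\mathbb E\ln^2r\lesssim\ln^2N$. For large $D$, $\mathbb E\ln r=\ln\rho+\mathcal O(\sigma^2)$.*

*Proof.* Write $O\otimes X=H_1+iH_2$ with $H_1,H_2$ Hermitian. One of them, say $H$, satisfies $\|H\|_\infty\ge\|X\|_2/\sqrt N$. If $v$ is the first column of $V$, then $\|X'\|_2\ge|\langle v,Hv\rangle|$.

In law, $\langle v,Hv\rangle=\sum_ih_iE_i/\sum_iE_i$, where the $h_i$ are the eigenvalues of $H$ and the $E_i$ are independent unit exponentials. Condition on all $E_i$ except the one with the largest $|h_i|$. This gives $\mathbb P(|\sum_ih_iE_i|\le t\|H\|_\infty)\le2t$. Together with $r\le d$, it proves the first claim.

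For the second, expand $\ln r$ about $\rho$ on $\{r\ge1/2\}$. On the complement, use Cauchy–Schwarz and (S9). ∎

**Lemma 6.** *At fixed $D$, $n^{-1}\ln|Z_n|$ converges in probability to the finite constant $f_D=\lim_n n^{-1}\mathbb E\ln\|M_nI\|_2$.*

*Proof.* We first show that $V\mapsto\mathrm{Tr}(\mathcal TM)$ does not vanish identically when $M\ne0$. Suppose that it does. Replacing $V$ by $(U\otimes I)V$ shows that (S1) also vanishes when $O$ is replaced by any matrix in the span of its unitary conjugates. Since $O$ is not scalar, this span contains every traceless matrix, and in particular $|1\rangle\langle2|$.

Choose $A_1=U_1/\sqrt2$ and $A_2=U_2/\sqrt2$ with $U_1,U_2$ unitary, and let the other $A_j$ vanish. Then $\langle U_1|\hat M|U_2\rangle=0$. Unitaries span all matrices, so $M=0$.

By real analyticity, $\mathrm{Tr}(\mathcal TM)\neq0$ almost surely when $M\ne0$. By compactness of the unit sphere, the variables $\ln(|\mathrm{Tr}(\mathcal TM)|/\|M\|_2)$ are tight uniformly in $M\ne0$.

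By Ref. [23], $n^{-1}\ln\|M_n\|_2$ converges almost surely to a constant, possibly $-\infty$. Taking $M=M_{n-1}$ shows that $n^{-1}\ln|Z_n|$ has the same limit in probability.

Let $E$ be a top right singular vector of $\mathcal T_n\cdots\mathcal T_2$. Then
$$\|M_nI\|_2\ge\|\mathcal T_n\cdots\mathcal T_2\|_\infty\,|\mathrm{tr}(E^\dagger\mathcal T_1I)| .$$
The last factor is $|\mathrm{Tr}(\mathcal T_1M)|$ for a rank-one map $M$ independent of $\mathcal T_1$. So $n^{-1}\ln\|M_nI\|_2$ also has this limit. It is bounded in $L^2$ by Lemma 5. Hence the limit is finite and the means converge. ∎

Since $r>0$ almost surely, $M_tI/\|M_tI\|_2$ is a Feller chain on a compact sphere. A limit point of the Cesàro averages of its laws is therefore stationary. Write $\langle\cdot\rangle$ for the average under one such limit point. If $\beta=1$, it is supported on Hermitian matrices.

We have $\varphi'\le r^2\varphi'+(1-r^2)_+$. Lemma 3 and (S9) give $\mathbb E\varphi'\le\eta\varphi+KD^{-1/4}$. Stationarity, together with Lemmas 5 and 6, now yields
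$$\langle\sigma^2\rangle\lesssim D^{-5/4},\qquad f_D=\langle\ln\rho\rangle+\mathcal O(D^{-5/4}). \tag{S10}$$
To prove (5) uniformly, it suffices to consider sequences along which $\kappa$ converges in $[-\infty,\infty]$.

### B. The critical window

Suppose that $\kappa$ has a finite limit, so that $\mu=1+\epsilon\kappa+\mathcal O(D^{-2})$.

*Tightness.* We use the identity
$$\frac1J=\frac1m-\frac{J-m}{m^2}+\frac{(J-m)^2}{m^2J}. \tag{S11}$$
On $\{r\ge1/2\}$, it gives
$$r^{-2}\le\rho^{-2}-\rho^{-4}(r^2-\rho^2)+K(r^2-\rho^2)^2 .$$
The right side is also nonnegative on $\{r<1/2\}$, where we use $|u'|^2\le D$. Multiply by $|\mu u+\zeta|^2$ and take expectations. Both $\zeta$ and $r^2$ have scale $D^{-1/2}$, so
$$\mathbb E|u'|^2\le\frac{\mu^2|u|^2}{\rho^2}+\frac{K(1+|u|^2)}D\le|u|^2-\frac{c|u|^4}D+\frac{K'(1+|u|^2)}D .$$
Stationarity gives $\langle|u|^4\rangle\lesssim1$.

*Isotropy for $\beta=2$.* By Lemmas 1 and 2, $r^2\chi'$ has mean $(1-\alpha)\nu\chi+\alpha N\mu^2u^2$ and scale $\sigma$. Since $|\chi'|\le r^2|\chi'|+(1-r^2)_+$,
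$$\mathbb E|\chi'|\le|\nu||\chi|+K\big(|u|^2/D+D^{-1/2}\big).$$
As $|\nu|\le1-c$, this gives $\langle|\chi|\rangle\lesssim D^{-1/2}$.

*The generator.* Regard $u$ as a point of $\mathbb R^\beta$, and fix $F\in C_c^\infty(\mathbb R^\beta)$. We have $|u'|\ge(\mu|u|-|\zeta|)/d$. So $\mathbb EF(u')-F(u)$ is exponentially small when $u$ lies outside a large fixed ball.

Inside that ball, replace $r$ by $\max(r,1/2)$, at an exponentially small cost. Then $1/r=1/\rho+\omega$, where $|\mathbb E\omega|\lesssim\sigma^2$ and $\|\omega\|_{L^p}\lesssim\sigma$. Also $\mu/\rho-1=\epsilon(\kappa-|u|^2/2)+\mathcal O(D^{-2})$. The increment is
$$\Delta u=(\mu/\rho-1)u+\zeta/\rho+\omega(\mu u+\zeta).$$
By (S8), up to errors $\mathcal O(\sigma D^{-1/2})$,
$$\mathbb E\Delta u=\epsilon(\kappa-\tfrac12|u|^2)u,\qquad \mathbb E|\Delta u|^2=\epsilon,\qquad \mathbb E(\Delta u)^2=\epsilon\nu\chi .$$
Moreover, $\mathbb E|\Delta u|^3\lesssim D^{-3/2}$. Taylor's formula gives
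$$\mathbb EF(u')-F(u)=\epsilon\,\mathcal LF(u)+\mathcal O\big(\sigma D^{-1/2}+\mathbf 1_{\beta=2}|\chi|/D\big),$$
$$\mathcal L=\frac1{2\beta}\nabla^2+\big(\kappa-\tfrac12|u|^2\big)\,u\cdot\nabla .$$
The stationary average of the left side is zero, and that of the error is $\mathcal O(D^{-9/8})$. Every limit point $\varpi$ of the laws of $u$ therefore satisfies $\int\mathcal LF\,d\varpi=0$ for all $F\in C_c^\infty$.

By Echeverría's theorem [20, Theorem 4.9.17], such a probability measure is invariant for the diffusion generated by $\mathcal L$. This diffusion is elliptic and does not explode, so its invariant law is unique. Its drift is a gradient, and that law has density proportional to $e^{\beta(\kappa|u|^2-|u|^4/4)}$.

The fourth-moment bound gives $\langle|u|^2\rangle\to2\Phi_\beta(\kappa)$. By (S8) and (S10), $f_D=\frac\epsilon2\langle|u|^2\rangle+o(1/D)$, which is (5).

### C. Outside the window

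Suppose that $|\kappa|\to\infty$, so that $D|\mu^2-1|\to\infty$. In the variable $v=|u|^2$, the weight in (4) is proportional to $v^{\beta/2-1}e^{-\beta(v-2\kappa)^2/4}$. Hence $\Phi_\beta(\kappa)-\max(\kappa,0)\to0$. We must show that $f_D=\ln\max(1,\mu)+o(1/D)$.

The top eigenvalue of the matrix in (S2) is at most $\max(1,\mu^2)+K/(D^2|\mu^2-1|)$. Jensen's inequality gives the upper bound. If $\kappa\to-\infty$, the lower bound follows from (S10) and $\rho^2\ge1-\alpha$.

It remains to prove the lower bound when $\delta=\mu^2-1>0$ and $D\delta\to\infty$. For this we show that $u$ is rarely small. Let $L\ge1$ be a constant to be chosen, and put
$$a=\frac L{D\delta},\qquad w=a+|u|^2,\qquad \vartheta=\frac aw,\qquad J=\frac{r^2w'}w=\frac{ar^2+|\mu u+\zeta|^2}{w}.$$
Note that $1/(Dw)=\vartheta\delta/L$. Let $m=\mathbb EJ$ and $j=\|J-m\|_{L^4}$.

Since $\mu^2\le d-c$, (S8) gives $\mathbb E|\zeta|^2\ge c/D$. For large $D$, with constants independent of $L$, we obtain
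$$K\ge m\ge1+\delta(1-\vartheta)+\frac{c\,\vartheta\delta}L,\qquad j^2\lesssim\frac{\vartheta^2}D+\frac{(1-\vartheta)\vartheta\delta}L+\Big(\frac{\vartheta\delta}L\Big)^2 . \tag{S12}$$
The three terms in $j^2$ come from $r^2$, from $\mathrm{Re}(\bar u\zeta)$ and from $|\zeta|^2$, respectively.

The inequality $|u|\le|\mu u+\zeta|+|\zeta|$ gives $r^2/J\le1+2r^2+2|\zeta|^2/a$, which is bounded in $L^2$. Multiplying (S11) by $r^2$ and using Cauchy–Schwarz, we get
$$\mathbb E\frac w{w'}\le\frac{\rho^2}m+K\big(D^{-1/2}j+j^2\big). \tag{S13}$$
By (S12), the last term is at most $K(m-1)\,[1/L+L/(D\delta)]$. Also $\rho^2/m\le1-c(m-1)+K|u|^2/D$. Fix $L$ large, and from now on let constants depend on it. For large $D$,
$$\mathbb E\frac w{w'}\le1-c\,\delta+\frac{K|u|^2}D .$$
Divide by $w$ and average. Stationarity gives $\langle1/w\rangle\lesssim1/(D\delta)\to0$. Since $j^2\lesssim\vartheta\delta=L/(Dw)$, both $\langle j^2\rangle$ and $\langle\vartheta\delta\rangle$ are $o(1/D)$.

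Finally, stationarity, Jensen's inequality and (S13) give
$$0=\Big\langle\mathbb E\ln\frac w{w'}\Big\rangle\le2\langle\ln\rho\rangle-\langle\ln m\rangle+o(1/D).$$
By (S12), $\ln m\ge\ln\mu^2-\vartheta\delta$. Equation (S10) yields $f_D\ge\ln\mu-o(1/D)$, which proves Theorem 2. ∎

## SV. Distribution of the Zeros

We prove Theorem 3, with the original normalization of $O$. For $z\notin\mathbb R$, the matrix $\mathrm{diag}(1,z)$ belongs to $\mathcal A_2$, and
$$\lambda^2=\frac{1+|z|^2}4,\qquad \mu^2=1+h,\qquad \epsilon=\frac1{2D},\qquad \kappa=D\ln(1+h).$$

*The limit $n\to\infty$.* Almost surely, $G_n$ has degree $n$, nonnegative coefficients and $G_n(1)=1$. The function $n^{-1}\ln|G_n|$ is therefore subharmonic, vanishes at $z=1$, and is at most $\ln\max(1,|z|)$. The functions with these properties form a relatively compact subset of $L^1_{\rm loc}(\mathbb C)$ [24, Theorem 4.1.9]. In particular, they are uniformly integrable on compact sets.

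The pointwise convergence in Theorem 2 thus implies $n^{-1}\ln|G_n|\to f_D$ in $L^1_{\rm loc}$, in probability. Taking Laplacians shows that the zeros converge to $\Lambda_D=\nabla^2f_D/2\pi$, with any missing mass placed at infinity.

*The macroscopic law.* The measure $\nabla^2\ln\lambda/2\pi$ is the uniform probability measure on the sphere. Put $\gamma_D=f_D-\ln\lambda$. Away from $z=\infty$, conformal invariance gives
$$\Lambda_D=\frac{1+2\Delta_S\gamma_D}{4\pi}\,dh\,d\phi,\qquad \Delta_S=\partial_h(1-h^2)\partial_h+\frac{\partial_\phi^2}{1-h^2}. \tag{S14}$$
The functions $f_D$ lie in the closure of the same relatively compact family. So Theorem 2 gives $\gamma_D\to\frac12\ln(1+h_+)$ in $L^1_{\rm loc}$, where $h_+=\max(h,0)$. Since
$$\Delta_S\ln(1+h_+)=\delta_0(h)-\mathbf 1_{h>0},$$
part (1) follows.

*The profile.* Take $F\in C_c^\infty(\mathbb R)$ and a smooth function $H(\phi)$ that vanishes near $0$ and $\pi$. For large $D$, the support of $F(Dh)H(\phi)$ lies in a fixed compact subset of $\mathbb C\setminus\mathbb R$. On that support, Theorem 2 gives, uniformly,
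$$\gamma_D=\frac{\Phi_2(Dh)+o(1)}{2D}.$$
Also $\Delta_S[F(Dh)H]=D^2F''(Dh)H+\mathcal O(1)$. Integrating (S14) by parts, we find
$$\int F(Dh)H(\phi)\,d\Lambda_D\ \longrightarrow\ \frac1{4\pi}\int\Phi_2F''H\,dy\,d\phi=\frac1{4\pi}\int\Phi_2''FH\,dy\,d\phi .$$
By part (1), thin sectors around $\phi=0$ and $\phi=\pi$ have arbitrarily small limiting mass. This removes the restriction on $H$.

For $\beta=2$, the variable $|u|^2$ in (4) is a Gaussian of mean $2y$ and variance 1, conditioned to be positive. Its mean gives the stated formula for $\Phi_2$. ∎
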